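# Softmax Attention Misses the Latent Posterior: Sharp Lower Bounds via Exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liu, Cai, Wang and Wang (2022) argue that softmax attention infers the latent posterior of an exchangeable sequence, because its output and the posterior mean have the same limit as the length $L$ grows. Every consistent estimator has that limit. We call an estimator *asymptotically Bayes* if its distance to the posterior mean is negligible compared with the posterior standard deviation. We ask whether softmax attention meets this standard in the model most favorable to it. (a) Does tuning the temperature suffice? (b) Do better scores suffice? (c) Do more heads suffice?

We consider noisy exchangeable key–value sequences with independent keys on the sphere $\mathbb S^d$. The regression function is nonconstant and has an arbitrary prior.

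- On (a), if the Bayes risk decays with exponent $\alpha>0$, then optimally tuned softmax attention loses an explicit factor $\kappa_d(\alpha)>1$ along a sequence of lengths. This factor is the exact minimum over all models.
- On (b), for uniform keys, rotation-invariant scores can be asymptotically Bayes at an exponent $\alpha>0$ if and only if $d=1$ and $\alpha\le 1/2$. In high dimension, all such scores lose a factor $d^{d/2}e^{-O(d)}$ in the number of tokens.
- On (c), for uniform keys, a fixed number of heads with bounded output weights can be asymptotically Bayes only if the Bayes risk decays more slowly than every power of $L$.

## 1 Introduction

Zhang et al. (2022) interpret attention as Bayesian inference. An exchangeable sequence has a de Finetti latent variable, and the best prediction of a masked value is its posterior mean. Under a Gaussian process prior, this mean is their conditional mean embedding (CME) attention. In their §4, they show that CME attention and softmax attention converge to the conditional mean of the value given the key. They conclude that softmax attention approximately captures the posterior.

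The posterior also contracts to this limit, so the approximation should be measured on the scale of the posterior. Let $B_L$ be the expected posterior variance of the regression function at the query. Let $R_L(\hat y)$ be the mean squared error with which $\hat y$ estimates that function. Then

$$
\frac{\mathbb E\|\hat y-\text{posterior mean}\|^2}{B_L}=\frac{R_L(\hat y)}{B_L}-1. \tag{1.1}
$$

A natural strengthening of their result would say that (1.1) tends to zero, at least for a well-chosen latent variable model. There are three ways to try for it.

(a) The temperature can be tuned to the model and the length.

(b) The dot product can be replaced by another score, which may depend on all the keys.

(c) Several heads can be combined with coefficients of either sign.

We bound what each of these can achieve over all priors.

- For (a), Theorem 4.1 gives the minimum of $\limsup_L R_L/B_L$ over all models with a given learning exponent. Gaussian priors with power-law spectra attain it. At smoothness one, it is about $1.06$ for head dimension $3$, $8.4$ for head dimension $64$, and $16.5$ for head dimension $128$.
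- For (b), Theorems 5.1 and 5.2 trace the loss to the nonnegativity of the weights. At polynomial rates, better scores can remove the loss only on the circle.
- For (c), Theorem 6.1 shows that a fixed number of heads cannot remove the loss at any polynomial rate. For the extremal priors, more heads make it arbitrarily small.

**Contribution:** The proofs have three main ingredients.

(i) We reduce an arbitrary exchangeable model to its power spectrum. The prior need not be Gaussian or isotropic, and the noise need not be Gaussian or homoscedastic.

(ii) We prove a sharp integral inequality between the softmax and Bayes learning curves. It holds for irregular spectra and arbitrary temperature schedules.

(iii) We obstruct the optimal filter by an uncertainty principle for nonnegative kernels, and by an identity that links the optimal filters at different lengths.

**Discussion:** The results concern one attention layer with given keys and values, which is the comparison made in §4 of Zhang et al. (2022). They do not cover nonlinear output layers, scores that depend on the values, or key distributions that depend on the latent variable. All limits take $L\to\infty$ with $d$ fixed.

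### Related Works

**Attention as Kernel Smoothing.** Collins et al. (2024) show that pretraining selects the bandwidth of a softmax unit. Bruno et al. (2026) describe scaling limits of attention weights as the temperature varies with the length. Nagler (2023) studies the bias of a fixed transformer, and Ching et al. (2026) obtain minimax rates for in-context regression. These results do not determine whether some prior makes (1.1) vanish.

**Attention as Posterior Inference.** Duranthon et al. (2025) show that softmax attention attains the Bayes risk in single-location regression, where the task is to retrieve one planted token. Chedid (2026) gives conditions under which attention is a posterior mean. Kang et al. (2026) and Yan et al. (2026) construct deep networks that iterate toward the Gaussian process posterior, and Young (2026) studies the depth needed on ill-conditioned designs. Our lower bounds hold in the best case over the prior. To our knowledge, they are the first such bounds for attention.

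**Efficiency of Linear Smoothers.** Optimal kernels for a given spectrum go back to Watson and Leadbetter (1963). See also Silverman (1984) on equivalent kernels and van Eeden (1985) on the optimality of the Laplace kernel for discontinuous densities. The saturation of nonnegative kernels at smoothness two is classical (Tsybakov, 2009). Evaluating a risk ratio for a pure power law is a calculation in this tradition. The new assertion in Theorem 4.1 is that no other model with the same exponent has a smaller limiting ratio.

**Techniques.** The Gaussian lower bound in Lemma 3.1 is due to Opper and Vivarelli (1999). Subtracting a pilot estimate is a standard device under random design (Efromovich, 1996). Lemma 4.2 follows the usual pattern of inequalities for multiplicative convolutions (Hardy et al., 1952), and Lemma 4.3 is related to Pólya peaks (Drasin and Shea, 1972). The circle case of Lemma 5.3 uses the level-set argument of Halász (1977).

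## 2 Preliminary

**Notations.** Let $\mu$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$, where $d\ge1$. The head dimension is thus $d+1$. We write $\theta\in[0,\pi]$ for the angle between two points and $\bar\theta=\min\{\theta,\pi-\theta\}$. Unless stated otherwise, constants $c,C>0$ may depend on $d$ and the model, but not on $L$.

**Exchangeable Model.** Let $(k^\ell,v^\ell)_{\ell\ge0}$ be an infinite exchangeable sequence in $\mathbb S^d\times\mathbb R^{d_v}$ with de Finetti latent variable $z$. The query is $q=k^0$, and the context is $X=(k^\ell,v^\ell)_{1\le\ell\le L}$. Define

$$
f(k)=\mathbb E[v\mid k,z],\qquad \varsigma(k)=\mathbb E\bigl[\|v-f(k)\|^2\mid k\bigr],\qquad \sigma^2=\int\varsigma\,d\mu .
$$

**Assumption 2.1 (Model).** The keys are independent with a common positive $C^2$ density $\rho$ relative to $\mu$. Also, $\mathbb E\|v\|^2<\infty$, $\sigma^2>0$, and $f$ is nonconstant with positive probability.

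This assumption holds throughout. By the law of large numbers, it makes the keys independent of $z$. The keys are *uniform* if $\rho=1$.

For a predictor $\hat y=\hat y(q,X)$, let $R_L(\hat y)=\mathbb E\|\hat y-f(q)\|^2$. Its minimum $B_L$ is attained by the posterior mean $\mathbb E[v^0\mid q,X]$. A sequence of predictors is *asymptotically Bayes* if $R_L/B_L\to1$. The *learning exponent* of the model is

$$
\alpha=\liminf_{L\to\infty}\frac{\log(1/B_L)}{\log L}\in[0,\infty].
$$

**Attention Mechanism.** Softmax attention and its optimally tuned risk are

$$
\mathtt{attn}_\gamma=\frac{\sum_{\ell=1}^L e^{q^\top k^\ell/\gamma}v^\ell}{\sum_{\ell=1}^L e^{q^\top k^\ell/\gamma}},\qquad S_L=\inf_{\gamma>0}R_L(\mathtt{attn}_\gamma).
$$

**Zonal Kernels.** Let $N_j$ be the dimension of the space of spherical harmonics of degree $j$. The projection $\Pi_j$ onto this space has kernel $N_jG_j(\theta)$, where $G_j(0)=1$. A kernel $F(q,k)$ is *zonal* if it depends only on the angle. It then multiplies the harmonics of degree $j$ by $F_j=\int FG_j\,d\mu$, and $\|F\|_2^2=\sum_jN_jF_j^2$. It is a *density* if $F\ge0$ and $F_0=1$. We write $P^\gamma$ for the density proportional to $e^{q^\top k/\gamma}$.

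## 3 Risk Analysis via Power Spectrum

**From Exchangeability to Filtering.** Let $g=\sqrt\rho\,f$, $\lambda_j=\mathbb E\|\Pi_jg\|_2^2/N_j$, and $\epsilon_L=\sigma^2/L$. For $\epsilon>0$, define

$$
Q_\epsilon(F)=\sum_jN_j\bigl[(1-F_j)^2\lambda_j+\epsilon F_j^2\bigr],\qquad
W^\epsilon_j=\frac{\lambda_j}{\lambda_j+\epsilon},\qquad
\mathcal B(\epsilon)=\epsilon\sum_jN_jW_j^\epsilon .
$$

The Wiener filter $W^\epsilon$ minimizes $Q_\epsilon$, since

$$
Q_\epsilon(F)-\mathcal B(\epsilon)=\sum_jN_j(\lambda_j+\epsilon)(F_j-W_j^\epsilon)^2. \tag{3.1}
$$

The function $\mathcal B$ is increasing, $\mathcal B(\epsilon)/\epsilon$ is decreasing, and $\mathcal B(0+)=0$.

An *isotropic Gaussian model* has uniform keys, scalar values, independent $N(0,\lambda_j)$ harmonic coefficients of $f$, and independent $N(0,\sigma^2)$ noise. Its posterior mean is CME attention with kernel $\sum_j\lambda_jN_jG_j$ and ridge parameter $\sigma^2$.

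**Lemma 3.1 (Bayes Risk).** Every model satisfies $B_L\le(1+o(1))\mathcal B(\epsilon_L)$. An isotropic Gaussian model also satisfies $B_L\ge\mathcal B(\epsilon_L)$.

*Proof.* See §A.1.

An *invariant smoother* is a predictor $\sum_\ell p_\ell v^\ell$ whose weights are bounded functions of $(q,k^1,\dots,k^L)$, unchanged when one orthogonal map is applied to all arguments. Its *mean kernel* is the zonal kernel $F(q,k)=\sum_\ell\mathbb E[p_\ell\mid q,k^\ell=k]$.

**Lemma 3.2 (Invariant Smoothers).** For uniform keys, an invariant smoother with mean kernel $F$ has $R_L\ge Q_{\epsilon_L}(F)$. If a sequence of such smoothers is asymptotically Bayes, then $B_L\sim\mathcal B(\epsilon_L)$. In that case the mean kernel $F^\epsilon$ at length $\lfloor\sigma^2/\epsilon\rfloor$ satisfies

$$
Q_\epsilon(F^\epsilon)=(1+o(1))\mathcal B(\epsilon)\qquad(\epsilon\to0). \tag{3.2}
$$

*Proof.* See §A.2.

**From Attention to Filtering.** The next two lemmas handle the random normalization in softmax attention.

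**Lemma 3.3 (Softmax Lower Bound).** Suppose that $S_L=O(B_L)$. Then $S_L\ge cL^{-4/(4+d)}$, and there are temperatures $\gamma_L\to0$ such that $S_L\ge(1-o(1))Q_{\epsilon_L}(P^{\gamma_L})$.

*Proof.* See §A.3.

**Lemma 3.4 (Softmax Upper Bound).** Let the keys be uniform, and fix reals $c_1,\dots,c_h$ with sum one. Let $P^1,\dots,P^h$ be positive densities depending on $L$. Suppose that each converges weakly to the point mass at angle zero and satisfies $\|P^i\|_\infty\le C\|P^i\|_2^2=o(L)$. If $\hat y^i$ is softmax attention with scores $\log P^i(q,k^\ell)$, then

$$
R_L\Bigl(\sum_ic_i\hat y^i\Bigr)\le Q_{\epsilon_L}\Bigl(\sum_ic_iP^i\Bigr)+o\Bigl(\max_iQ_{\epsilon_L}(P^i)\Bigr).
$$

*Proof.* See §A.4.

## 4 Sharp Lower Bound for Softmax Attention

For $0<\alpha<4/(4+d)$, define the smoothness $\beta\in(0,2)$ by $\alpha=2\beta/(2\beta+d)$, and let

$$
\kappa_d(\alpha)=\frac{\sin\pi\alpha}{\pi\alpha(1-\alpha)}\;\Gamma\Bigl(1+\frac d2\Bigr)^{\alpha}\Bigl[(2^{1-\beta}-1)\,\Gamma(1-\beta)\Bigr]^{1-\alpha}. \tag{4.1}
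$$

At $\beta=1$, the bracket is $\log2$. For $\alpha\ge4/(4+d)$, set $\kappa_d(\alpha)=\infty$.

**Theorem 4.1 (Best-Case Loss of Softmax Attention).** Every model with learning exponent $\alpha>0$ satisfies

$$
\limsup_{L\to\infty}\frac{S_L}{B_L}\ge\kappa_d(\alpha)>1.
$$

For $0<\beta<2$, the isotropic Gaussian model with $\lambda_j=(1+j)^{-d-2\beta}$ has exponent $\alpha=2\beta/(2\beta+d)$ and satisfies $S_L/B_L\to\kappa_d(\alpha)$.

*Proof.* See §B.3.

By (1.1), $\kappa_d(\alpha)-1$ is the least limiting squared distance from softmax attention to the posterior mean, in units of the posterior variance. It can be small in low dimension: $\kappa_1(1/2)\approx1.03$. For fixed $\beta$ and $d\to\infty$, Stirling's formula gives

$$
\kappa_d(\alpha)\sim(2^{1-\beta}-1)\,\Gamma(1-\beta)\,(d/2e)^\beta .
$$

**Comparison of Learning Curves.** A prior can favor softmax attention at selected lengths, and a temperature schedule can skip unfavorable scales. We therefore compare entire learning curves.

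List the harmonics by degree. That is, let $j(x)=j$ when $\sum_{i<j}N_i<x\le\sum_{i\le j}N_i$, and set $\lambda(x)=\lambda_{j(x)}$. With $y=\|P^\gamma\|_2^2$, Lemma E.2 approximates $(1-P^\gamma_{j(x)})^2$ by $\Phi(x/y)$, where

$$
\Phi(u)=\Bigl(1-\exp\bigl\{-\tfrac12\bigl(\Gamma(1+d/2)\,u\bigr)^{2/d}\bigr\}\Bigr)^2 .
$$

For any function $\lambda\ge0$ on $(0,\infty)$, define

$$
\mathcal S_\lambda(\epsilon)=\inf_{y>0}\Bigl\{\int\Phi(x/y)\lambda(x)\,dx+\epsilon y\Bigr\},\qquad
\mathcal B_\lambda(\epsilon)=\int\frac{\lambda(x)\epsilon}{\lambda(x)+\epsilon}\,dx .
$$

For the spectrum of the model, $\mathcal B_\lambda=\mathcal B$.

**Lemma 4.2 (Sharp Integral Inequality).** For integrable $\lambda\ge0$ and $0<a<4/(4+d)$,

$$
\int_0^\infty\mathcal S_\lambda(\epsilon)\frac{d\epsilon}{\epsilon^{1+a}}\ge\kappa_d(a)\int_0^\infty\mathcal B_\lambda(\epsilon)\frac{d\epsilon}{\epsilon^{1+a}} .
$$

For $\lambda(x)=Cx^{-1/(1-a)}$, we have $\mathcal S_\lambda=\kappa_d(a)\mathcal B_\lambda$. Moreover, $\kappa_d(a)>1$.

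*Proof.* See §B.1.

To apply this inequality to long sequences only, we remove the large eigenvalues. Write $\lambda^\delta=\lambda\mathbf 1\{\lambda\le\delta\}$ and $T_a(\delta)=\int_0^\delta\mathcal B(\epsilon)\epsilon^{-1-a}\,d\epsilon$.

**Lemma 4.3 (Localization).** Suppose that $\liminf_{\epsilon\to0}\log\mathcal B(\epsilon)/\log\epsilon=\alpha\in(0,1)$. Fix $\eta>0$. For every $a<\alpha$ close enough to $\alpha$, there are arbitrarily small $\delta$ such that $0<T_a(\delta)<\infty$ and

$$
\delta^{-a}\int\lambda^\delta\le\eta T_a(\delta),\qquad
\frac{\pi}{\sin\pi a}\int(\lambda^\delta)^{1-a}=\int_0^\infty\mathcal B_{\lambda^\delta}(\epsilon)\frac{d\epsilon}{\epsilon^{1+a}}\ge(1-\eta)T_a(\delta).
$$

*Proof.* See §B.2.

## 5 From Dot Products to Arbitrary Scores

In this section and the next, the keys are uniform. Let $S_L^+$ be the infimum of $R_L$ over invariant smoothers with $p_\ell\ge0$ and $\sum_\ell p_\ell=1$. This class includes softmax attention with any invariant scores, even scores that depend on all keys and on $L$.

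In an isotropic Gaussian model, invariance is no restriction. The risk is convex in the weights, so averaging them over the orthogonal group does not increase it. For those models, the results below also cover arbitrary learned transformations of the query and the keys.

**Theorem 5.1 (Threshold for Arbitrary Scores).** Let $\alpha>0$. A model with uniform keys, learning exponent $\alpha$, and $S_L^+/B_L\to1$ exists if and only if $d=1$ and $\alpha\le1/2$.

*Proof.* See §C.2.

**Theorem 5.2 (Cost in Tokens).** For every $\eta\in(0,1)$, there is $c>0$ depending only on $\eta$ with the following property. For every $d\ge3$, every model with uniform keys, and all sufficiently large $L$,

$$
S_L^+\ge(1-\eta)\,B_{\lceil L/(cd)^{d/2}\rceil}.
$$

*Proof.* See §C.3.

Theorem 5.2 needs no assumption on the learning exponent, and it holds at every large length. Its factor is sharp up to $e^{O(d)}$. Indeed, the extremal model of Theorem 4.1 with $\beta=1$ has $S_L\sim B_{\lceil L/\Lambda\rceil}$, where $\Lambda=\kappa_d(\alpha)^{1/\alpha}=d^{d/2}e^{O(d)}$.

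**Role of Nonnegativity.** Theorem 5.1 rests on the fact that a density cannot nearly preserve many harmonics without having a much larger variance.

**Lemma 5.3 (Uncertainty Principle).** Let $P$ be a zonal density and $A$ a nonempty finite set of positive degrees. Let $n=\sum_{j\in A}N_j$ and $\Delta=n^{-1}\sum_{j\in A}N_j(1-P_j)$. If $\Delta\le1/32$, then $\|P\|_2^2\ge c_d\,n\,\Delta^{-d/2}$, where $c_d>0$ depends only on $d$.

*Proof.* See §C.1.

## 6 From One Head to Multiple Heads

A sum of heads can give negative weights to tokens, so §5 does not apply to it. Define

$$
S_L^{h,\omega}=\inf\Bigl\{R_L\Bigl(\sum_{i=1}^hc_i\,\mathtt{attn}_{\gamma_i}\Bigr):\gamma_i>0,\ |c_i|\le\omega\Bigr\}.
$$

The bound $\omega$ plays the role of the bound on the value matrices in Zhang et al. (2022).

**Theorem 6.1 (Finitely Many Heads).** Let the keys be uniform, and fix $h,\omega<\infty$. If $S_L^{h,\omega}/B_L\to1$, then $B_{2L}/B_L\to1$. In particular, $B_L=L^{-o(1)}$.

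*Proof.* See §D.1.

Both the exception for slow learning and the bound on the size of the network are needed.

**Proposition 6.2 (Examples).**

(i) The isotropic Gaussian model with $\lambda_j=(2+j)^{-d}\log^{-2}(2+j)$ satisfies $S_L/B_L\to1$.

(ii) Each extremal model of Theorem 4.1 satisfies $\inf_{h,\omega}\limsup_LS_L^{h,\omega}/B_L=1$.

*Proof.* See §D.2.

## 7 Conclusion

The common limit of softmax attention and the posterior mean cannot be strengthened to agreement on the posterior scale in any of our models that is learnable at a polynomial rate. The smallest possible loss is (4.1). For uniform keys, invariant scores can remove the loss only on the circle, and a fixed number of bounded heads cannot remove it. We have not determined the optimal constant for arbitrary scores, or how fast the best-case loss decreases with the number of heads.

## A Proofs for Risk Analysis

### A.1 Proof of Lemma 3.1

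Let $L_0=\lceil\sqrt L\rceil$, and form the pilot estimate

$$
\hat g_0=\frac1{L_0}\sum_{\ell\le L_0}\sum_{j\le J}N_jG_j(\cdot,k^\ell)\frac{v^\ell}{\sqrt{\rho(k^\ell)}} .
$$

Its mean given $z$ is $\sum_{j\le J}\Pi_jg$, and its expected integrated variance is $O(J^d/L_0)$. Hence $\mathbb E\|\hat g_0-g\|_2^2\to0$ if $J\to\infty$ slowly. With $W=W^{\epsilon_L}$, define

$$
\hat g=W\hat g_0+\frac1{L-L_0}\sum_{\ell>L_0}W(\cdot,k^\ell)\Bigl(\frac{v^\ell}{\sqrt{\rho(k^\ell)}}-\frac{\hat g_0(k^\ell)}{\rho(k^\ell)}\Bigr).
$$

Given $z$ and $\hat g_0$, its mean is $Wg$, and its integrated variance is at most

$$
\frac{\|W\|_2^2}{L-L_0}\bigl(\sigma^2+C\|\hat g_0-g\|_2^2\bigr).
$$

The predictor $\hat g(q)/\sqrt{\rho(q)}$ therefore has risk $\mathbb E\|\hat g-g\|_2^2\le(1+o(1))Q_{\epsilon_L}(W)$. This proves the upper bound.

In the Gaussian model, fix an orthonormal harmonic $\phi$ of degree $j$ and reveal all the other coefficients of $f$. The remaining coefficient has posterior variance $(\lambda_j^{-1}+\sigma^{-2}\sum_\ell\phi(k^\ell)^2)^{-1}$. By Jensen's inequality, its expectation is at least $\lambda_j\epsilon_L/(\lambda_j+\epsilon_L)$. Summing over $\phi$ gives the lower bound. ∎

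### A.2 Proof of Lemma 3.2

Given $z$ and the keys, the noises are independent and centered. Thus

$$
R_L=\mathbb E\Bigl\|\sum_\ell p_\ell f(k^\ell)-f(q)\Bigr\|^2+\sum_\ell\mathbb E\bigl[p_\ell^2\varsigma(k^\ell)\bigr].
$$

By Jensen's inequality given $(z,q)$, the first term is at least $\mathbb E\|Ff-f\|_2^2$. By invariance, $\mathbb E[p_\ell^2\mid k^\ell]$ is constant, so the second term equals $\sigma^2\sum_\ell\mathbb Ep_\ell^2$. By Jensen and Cauchy–Schwarz, this is at least $\sigma^2\|F\|_2^2/L$. Hence $R_L\ge Q_{\epsilon_L}(F)$.

For an asymptotically Bayes sequence, Lemma 3.1 gives

$$
\mathcal B(\epsilon_L)\le Q_{\epsilon_L}(F)\le R_L\sim B_L\le(1+o(1))\mathcal B(\epsilon_L).
$$

For $L=\lfloor\sigma^2/\epsilon\rfloor$, we have $\epsilon\le\epsilon_L=(1+o(1))\epsilon$. This proves (3.2). ∎

### A.3 Proof of Lemma 3.3

By Lemma 3.1, $S_L\to0$. Choose $\gamma=\gamma_L$ with risk $R_L\le(1+1/L)S_L+e^{-L}$. Write $P=P^\gamma$ and $y=\|P\|_2^2$. Lemma E.2 gives $\|P\|_\infty\asymp y\asymp\max\{1,\gamma^{-d/2}\}$.

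**Excluding Low Temperatures.** We claim that $y=o(L)$. Otherwise $\gamma\le\gamma':=CL^{-2/d}$ along a subsequence. Given $k^1$, consider the event that $k^1$ is the only context key within angle $L^{-1/d}$ of $q$. It has probability at least $c/L$.

On this event, the unnormalized weight $e^{(q^\top k^1-1)/\gamma'}$ is bounded below, and the sum of the other weights has bounded conditional mean. Lowering the temperature increases the normalized weight of the nearest key. Jensen's inequality therefore gives $\mathbb E[p_1^2\mid k^1]\ge c/L$ at temperature $\gamma$. Then $R_L\ge L\,\mathbb E[p_1^2\varsigma(k^1)]\ge c$, a contradiction.

**Removing the Normalization.** Set

$$
w_\ell=\frac{P(q,k^\ell)}{(P\rho)(q)},\qquad Z=\frac1L\sum_\ell w_\ell,\qquad U=\frac1L\sum_\ell w_\ell\bigl(v^\ell-f(q)\bigr).
$$

The error of attention is $U/Z$. Since $0\le w_\ell\le Cy$ and $\mathbb E[w_\ell\mid q]=1$, we have $\mathbb E[(Z-1)^4\mid q,k^1]\le C(y/L)^2$. Also,

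$$
\|U\|^2\le\frac ZL\sum_\ell w_\ell\|v^\ell-f(q)\|^2,\qquad \mathbb E\bigl[w_1\|v^1-f(q)\|^2\bigr]\le C.
$$

It follows that $\mathbb E[\|U\|^2;Z>1+\eta]=O((y/L)^2)$ for each fixed $\eta>0$.

The mean of $U$ given $(z,q)$ is $\xi(q)$, where $\xi=(P(\rho f)-fP\rho)/P\rho$. Its expected conditional variance is at least $V:=L^{-1}\mathbb E[w_1^2\varsigma(k^1)]\asymp y/L$. Letting $\eta\to0$ slowly gives

$$
R_L\ge(1-o(1))\bigl(\mathbb E\|\xi(q)\|^2+V\bigr). \tag{A.1}
$$

In particular, $R_L\ge c/L$, so $R_L\sim S_L$.

**Saturation.** By the symmetry of $P$,

$$
-\mathbb E\int\xi^\top f\,\rho\,P\rho\,d\mu=\frac12\,\mathbb E\iint P(q,k)\rho(q)\rho(k)\|f(k)-f(q)\|^2\,d\mu\,d\mu .
$$

The function $f$ has positive expected energy at some degree $j_0\ge1$. So the right side is at least $c(1-P_{j_0})\ge c'\min\{1,\gamma\}$. Cauchy–Schwarz gives $\mathbb E\|\xi(q)\|^2\ge c\min\{1,\gamma^2\}$. By (A.1), $\gamma\to0$ and

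$$
S_L\ge c\bigl(\gamma^2+\gamma^{-d/2}/L\bigr)\ge c'L^{-4/(4+d)}.
$$

Since $\gamma\to0$, we also have $P\rho/\rho\to1$ uniformly and $V\sim\epsilon_Ly$.

**Identifying the Bias.** Let $b=\sum_jN_j\lambda_j(1-P_j)^2$. Suppose that $\sum_jN_j\lambda_jj^4<\infty$. The filter $\mathbf 1\{j\le J\}$ then gives $\mathcal B(\epsilon)\le o(J^{-4})+C\epsilon J^d$, so $\mathcal B(\epsilon)=o(\epsilon^{4/(4+d)})$. This contradicts $S_L=O(B_L)$. The series therefore diverges, and Lemma E.2(i) with Fatou's lemma gives $\gamma^2=o(b)$.

With $r=\sqrt{\rho(k)/\rho(q)}$ and integrals taken over $k$,

$$
\frac{P(\rho f)-fP\rho}{\sqrt\rho}(q)=(Pg-g)(q)+\int P\,(r-1)\bigl(g(k)-g(q)\bigr)d\mu+g(q)\int P\,(r-r^2)\,d\mu .
$$

Taylor expansion gives $\int P(r-1)^2d\mu=O(\gamma)$. It also gives $\int P(r-r^2)d\mu=O(\gamma)$, because the linear term integrates to zero. The three terms on the right thus have expected squared $L^2(\mu)$ norms

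$$
b,\qquad O\Bigl(\gamma\sum_jN_j\lambda_j(1-P_j)\Bigr)=O(\gamma\sqrt b),\qquad O(\gamma^2).
$$

Hence $\mathbb E\|\xi(q)\|^2\sim b$, and (A.1) gives $S_L\ge(1-o(1))(b+\epsilon_Ly)$. ∎

### A.4 Proof of Lemma 3.4

For a zonal $F$ with $F_0=1$, let $U_F=L^{-1}\sum_\ell F(q,k^\ell)(v^\ell-f(q))$. Conditioning on $(z,q)$ gives

$$
\mathbb E\|U_F\|^2\le Q_{\epsilon_L}(F)+\frac1L\int F^2D\,d\mu,\qquad D(\theta)=2\sum_jN_j\lambda_j\bigl(1-G_j(\theta)\bigr). \tag{A.2}
$$

The function $D$ is continuous and vanishes at zero. Thus each $P=P^i$ satisfies $\int P^2D\,d\mu\le\|P\|_\infty\int PD\,d\mu=o(\|P\|_2^2)$.

Let $Z=L^{-1}\sum_\ell P(q,k^\ell)$ and $e=\hat y^i-f(q)=U_P/Z$. We have $\|e\|^2\le2\sum_\ell p_\ell\|v^\ell\|^2+2\|f(q)\|^2$. By invariance, $\mathbb E[\|e\|^2\Psi]\le4\,\mathbb E\|v\|^2\,\mathbb E\Psi$ for every nonnegative invariant function $\Psi$ of the query and keys. Splitting according to whether $|Z-1|\le\eta$ gives

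$$
\mathbb E\|e-U_P\|^2\le\frac{\eta^2}{(1-\eta)^2}\mathbb E\|U_P\|^2+\frac C{\eta^2}\mathbb E(Z-1)^4 .
$$

The fourth moment is $O(\|P\|_\infty^2/L^2)=o(Q_{\epsilon_L}(P))$. Hence $\mathbb E\|e-U_P\|^2=o(Q_{\epsilon_L}(P))$. Now sum over the heads and apply (A.2) to $F=\sum_ic_iP^i$. ∎

## B Proofs for the Sharp Lower Bound

For $0<a<1$ and $t\ge0$, we use the identities

$$
\int_0^\infty\frac{t\epsilon}{t+\epsilon}\frac{d\epsilon}{\epsilon^{1+a}}=\frac{\pi\,t^{1-a}}{\sin\pi a},\qquad
\int_0^\infty\min\{t,\epsilon\}\frac{d\epsilon}{\epsilon^{1+a}}=\frac{t^{1-a}}{a(1-a)}. \tag{B.1}
$$

### B.1 Proof of Lemma 4.2

The function $\Phi$ is a distribution function on $(0,\infty)$. Define $\lambda^*(x)=\int u\lambda(ux)\,d\Phi(u)$. Tonelli's theorem gives $\int\Phi(x/y)\lambda(x)\,dx=\int_y^\infty\lambda^*$. Therefore

$$
\mathcal S_\lambda(\epsilon)\ge\int\min\{\lambda^*(x),\epsilon\}\,dx, \tag{B.2}
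$$

with equality if $\lambda^*$ is decreasing.

Let $s=1/(1-a)$ and $A=\int u^{1-s}d\Phi(u)$. Let $Y$ have law $A^{-1}u^{1-s}d\Phi(u)$. Then $\lambda^*(x)=A\,\mathbb E[Y^s\lambda(Yx)]$, and Jensen's inequality gives

$$
\int(\lambda^*)^{1-a}\ge A^{1-a}\,\mathbb E\int Y\lambda(Yx)^{1-a}dx=A^{1-a}\int\lambda^{1-a}.
$$

Together with (B.1) and (B.2), this proves the inequality with constant $A^{1-a}\sin(\pi a)/(\pi a(1-a))$.

To evaluate $A$, put $\beta=d(s-1)/2<2$ and substitute $u=(2t)^{d/2}/\Gamma(1+d/2)$. This gives

$$
A=\Gamma(1+d/2)^{s-1}\,2^{1-\beta}\int_0^\infty t^{-\beta}(e^{-t}-e^{-2t})\,dt=\Gamma(1+d/2)^{s-1}(2^{1-\beta}-1)\Gamma(1-\beta).
$$

The constant is thus $\kappa_d(a)$.

For $\lambda=Cx^{-s}$, we have $\lambda^*=ACx^{-s}$, so

$$
\mathcal S_\lambda(\epsilon)=\frac{(AC)^{1-a}\epsilon^a}{a},\qquad
\mathcal B_\lambda(\epsilon)=\frac{\pi(1-a)}{\sin\pi a}\,C^{1-a}\epsilon^a .
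$$

Their ratio is $\kappa_d(a)$.

Finally, $\int(1-\sqrt\Phi)^2du=1$. For the power law, $\mathcal S_\lambda(\epsilon)$ is therefore the value of $\int[(1-F)^2\lambda+\epsilon F^2]\,dx$ at $F(x)=1-\sqrt{\Phi(x/y)}$ for some $y>0$. This functional has minimum $\mathcal B_\lambda(\epsilon)$, attained only at $\lambda/(\lambda+\epsilon)$. The minimizer decays like a power of $x$, whereas $F$ decays faster. Hence $\kappa_d(a)>1$. ∎

### B.2 Proof of Lemma 4.3

For $0<a<\alpha$, the integral $T=T_a(\delta)$ is finite. Let $t=\mathcal B(\delta)\delta^{-a}$, so that $t/T=d\log T/d\log\delta$. Since $\mathcal B(\epsilon)/\epsilon$ is decreasing, $T\ge t$.

We claim that $\liminf_{\delta\to0}t/T\le\alpha-a$. Otherwise $T=O(\delta^c)$ for some $c>\alpha-a$. Then $\mathcal B(\delta)=O(\delta^{a+c})$, which contradicts the definition of $\alpha$.

Since $\lambda\delta/(\lambda+\delta)\ge\frac12\min\{\lambda,\delta\}$, we have

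$$
\int\lambda^\delta\le2\mathcal B(\delta),\qquad |\{\lambda>\delta\}|\le2\mathcal B(\delta)/\delta .
$$

The first bound gives $\delta^{-a}\int\lambda^\delta\le2t$. The second gives $\mathcal B_{\lambda^\delta}(\epsilon)\ge\mathcal B(\epsilon)-2\epsilon\mathcal B(\delta)/\delta$, and hence

$$
\int_0^\delta\mathcal B_{\lambda^\delta}(\epsilon)\frac{d\epsilon}{\epsilon^{1+a}}\ge T-\frac{2t}{1-a}.
$$

Both inequalities of the lemma follow from the claim once $2(\alpha-a)/(1-\alpha)<\eta$. The equality is (B.1). ∎

### B.3 Proof of Theorem 4.1

**Lower Bound.** We may assume that $K=\limsup_LS_L/B_L$ is finite. Lemmas 3.1 and 3.3 then give $S_L\asymp B_L\asymp\mathcal B(\epsilon_L)$ and $\alpha\le4/(4+d)$. In particular, Lemma 4.3 applies with this $\alpha$.

Fix $K'>K$. On a bounded interval, $\lambda$ takes finitely many values, so $\lambda^\delta$ vanishes there for small $\delta$. Apply Lemma E.2(iii), Lemma 3.3 and Lemma 3.1 in turn, at length $\lfloor\sigma^2/\epsilon\rfloor$. For all small $\delta$, they give

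$$
\mathcal S_{\lambda^\delta}(\epsilon)\le K'\mathcal B(\epsilon)\qquad(0<\epsilon\le\delta).
$$

For $\epsilon>\delta$, letting $y\to0$ gives $\mathcal S_{\lambda^\delta}(\epsilon)\le\int\lambda^\delta$. With $a$ and $\delta$ from Lemma 4.3, Lemma 4.2 yields

$$
\Bigl(K'+\frac\eta a\Bigr)T_a(\delta)\ge\int_0^\infty\mathcal S_{\lambda^\delta}(\epsilon)\frac{d\epsilon}{\epsilon^{1+a}}\ge(1-\eta)\kappa_d(a)T_a(\delta).
$$

Divide by $T_a(\delta)$, and let $a\uparrow\alpha$, $\eta\downarrow0$ and $K'\downarrow K$. This gives $K\ge\kappa_d(\alpha)$. The endpoint is included, because $\kappa_d(a)\to\infty$ as $a\uparrow4/(4+d)$.

**Sharpness.** The stated spectrum has $\lambda(x)\sim Cx^{-1/(1-\alpha)}$. By Lemma 3.1, $B_L\sim\mathcal B(\epsilon_L)$, which is asymptotic to the power-law value in §B.1.

By Lemma E.2(i), any fixed set of degrees contributes $O(\gamma^2)$ to the squared bias of $P^\gamma$. By Lemma E.2(iii), the remaining degrees contribute the power-law value up to an arbitrarily small relative error. That value has order $\gamma^\beta\gg\gamma^2$. Hence $\inf_\gamma Q_\epsilon(P^\gamma)\sim\kappa_d(\alpha)\mathcal B(\epsilon)$, attained with $\|P^\gamma\|_2^2\asymp\epsilon^{\alpha-1}$. Lemmas 3.4 and 3.3 now give $S_L/B_L\to\kappa_d(\alpha)$. ∎

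## C Proofs for Arbitrary Scores

### C.1 Proof of Lemma 5.3

Let $H=n^{-1}\sum_{j\in A}N_jG_j$. This kernel is positive definite with $H(0)=1$, so $\sqrt{1-H}$ is an invariant pseudometric. Let $U_r$ be its closed ball of radius $r$ around $q$. Since $\|H\|_2^2=1/n$ and $n\ge2$,

$$
\mu(U_{1/2})\le\frac{16}{9n}<1. \tag{C.1}
$$

We have $\int P(1-H)\,d\mu=\Delta>0$. Put $r=\sqrt{2\Delta}\le1/4$. Markov's inequality gives $\int_{U_r}P\,d\mu\ge1/2$, so $\|P\|_2^2\ge1/(4\mu(U_r))$. With $m=\lfloor1/(4r)\rfloor\ge1/(8r)$, it remains to prove that

$$
\mu(U_r)\le C_dm^{-d}\mu(U_{1/2}). \tag{C.2}
$$

For $d=1$, identify $q$ with zero. The set $U_{1/2}$ contains the $m$-fold sumset of $U_r$. Nonempty compact subsets of the circle satisfy $\mu(E+E')\ge\min\{1,\mu(E)+\mu(E')\}$ (Kneser, 1956). Together with (C.1), this proves (C.2).

For $d\ge2$, choose an angle $\theta_0$ that occurs in $U_r$ and maximizes $\bar\theta_0$. Then $\mu(U_r)\le C_d\bar\theta_0^{\,d}$. Any two points at angle at most $2\bar\theta_0$ have a point on their bisector at angle exactly $\theta_0$ from both. Their pseudodistance is therefore at most $2r$. So $U_{1/2}$ contains the cap of radius $2m\bar\theta_0$. By (C.1), this radius is less than $\pi$, and thus $\mu(U_{1/2})\ge c_d(m\bar\theta_0)^d$. This proves (C.2). ∎

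### C.2 Proof of Theorem 5.1

**Necessity.** Suppose that $S_L^+/B_L\to1$. Lemma 3.2 gives densities $P=F^\epsilon$ that satisfy (3.2), and $\mathcal B$ has exponent $\alpha$. Apply Lemma 5.3 to a single degree $j_0\ge1$ with $\lambda_{j_0}>0$. For small $\epsilon$, it gives

$$
Q_\epsilon(P)\ge c(\Delta^2+\epsilon\Delta^{-d/2})\ge c'\epsilon^{4/(4+d)}.
$$

Hence $\alpha<1$.

Fix $M\ge64$, and let $A=\{j\ge1:\lambda_j>M\epsilon\}$, with $n$ and $\Delta$ as in Lemma 5.3. For small $\epsilon$, this set is nonempty and $|\{\lambda>M\epsilon\}|\le2n$. There are two cases.

- If $\Delta\le2/M$, then Lemma 5.3 gives $c_d\epsilon n(M/2)^{d/2}\le Q_\epsilon(P)\le2\mathcal B(\epsilon)$.
- If $\Delta>2/M$, then $W_j^\epsilon-P_j$ has weighted mean at least $1/M$ on $A$, because $1-W_j^\epsilon\le1/M$ there. By (3.1) and (3.2), $\epsilon n/M^2=o(\mathcal B(\epsilon))$.

In both cases, all sufficiently small $\epsilon$ satisfy

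$$
\epsilon\,|\{\lambda>M\epsilon\}|\le C_dM^{-d/2}\mathcal B(\epsilon).
$$

Integrate against $\epsilon^{-1-a}d\epsilon$ over $(0,\delta)$, keeping on the left only the points where $\lambda\le\delta$. This gives

$$
M^{a-1}\int(\lambda^\delta)^{1-a}\le C_dM^{-d/2}T_a(\delta).
$$

Use Lemma 4.3 with $\eta=1/2$, and let $a\uparrow\alpha$. We obtain $M^{\alpha-1}\sin\pi\alpha\le2\pi C_dM^{-d/2}$ for every $M\ge64$. Therefore $\alpha\le1-d/2$, which forces $d=1$ and $\alpha\le1/2$.

**Sufficiency.** Let $d=1$ and $s=1/(1-\alpha)\in(1,2]$. Take the isotropic Gaussian model with $\lambda_0=1$ and $\lambda_j=j^{-s}$ for $j\ge1$. Then $B_L\sim\mathcal B(\epsilon_L)\asymp L^{-\alpha}$. Define $P$ by

$$
P_j=\frac1{1+\epsilon_Lj^s}=\int_0^\infty e^{-t}e^{-t\epsilon_Lj^s}\,dt .
$$

This is a mixture of wrapped symmetric stable densities, known as a wrapped Linnik density, so it is positive. It converges weakly to a point mass, and $\|P\|_\infty\asymp\|P\|_2^2\asymp L^{1/s}=o(L)$. It agrees with the Wiener filter at every $j\ge1$, so (3.1) gives $Q_{\epsilon_L}(P)=\mathcal B(\epsilon_L)+O(L^{-2})$. By Lemma 3.4, softmax attention with scores $\log P$ is asymptotically Bayes. ∎

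### C.3 Proof of Theorem 5.2

Let $\zeta=\eta/5$. For $d\ge3$, the variable $U$ of Lemma E.1 has a unimodal density bounded by $\sqrt{d/2\pi}$. Integration by parts gives $|\mathbb E\cos tU|\le\sqrt{2d/\pi}/t$. Use Lemma E.1(ii) and parity for bounded $j\bar\theta$, and Lemma E.1(iii) for large $j\bar\theta$. For all large $j$, they give

$$
|G_j(\theta)|\le\zeta\qquad\text{whenever}\qquad j\bar\theta\ge\sqrt d/\zeta . \tag{C.3}
$$

Let $P$ be the mean kernel of a smoother in the class with risk $(1+o(1))S_L^+$, and let $y=\|P\|_2^2$. Lemma 3.4 with $\gamma=L^{-1/d}$ shows that $S_L^+\to0$. Hence $P_{j_0}\to1$ for some $j_0\ge1$, and Lemma 5.3 gives $y\to\infty$.

Set $r=(\zeta^2/y)^{1/d}$ and $J=\sqrt d/(\zeta r)$. Since $\mu\{\bar\theta\le r\}\le r^d$, Cauchy–Schwarz shows that $P$ has mass at most $\zeta$ on this set. By (C.3), $P_j\le2\zeta$ for all $j\ge J$ once $L$ is large. Moreover, $d!\ge(d/e)^d$ gives

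$$
\sum_{j<J}N_j\le\frac{3J^d}{d!}\le\frac3{\zeta^2}\Bigl(\frac{e^2}{\zeta^2d}\Bigr)^{d/2}y\le\frac y\Lambda,\qquad
\Lambda=(cd)^{d/2},\quad c=\frac{\zeta^4}{3e^2}.
$$

Consequently,

$$
Q_{\epsilon_L}(P)\ge(1-2\zeta)^2\,Q_{\Lambda\epsilon_L}(\mathbf 1\{j<J\})\ge(1-2\zeta)^2\,\mathcal B(\Lambda\epsilon_L).
$$

Lemmas 3.1 and 3.2 finish the proof, since $(1-2\zeta)^2>1-\eta$. ∎

## D Proofs for Multiple Heads

### D.1 Proof of Theorem 6.1

**Mean Kernel of One Head.** The mean kernel of $\mathtt{attn}_\gamma$ is the density

$$
\bar P^\gamma(q,k)=L\,\mathbb E\,\frac{P^\gamma(q,k)}{P^\gamma(q,k)+\sum_{\ell=2}^LP^\gamma(q,k^\ell)} .
$$

We use three of its properties.

(P1) Jensen's inequality gives $\bar P^\gamma\ge P^\gamma/(1+\|P^\gamma\|_\infty/L)$. Hence $\|\bar P^\gamma-P^\gamma\|_1\le2\|P^\gamma\|_\infty/L$.

(P2) Its mass on any cap around $q$ does not decrease when $\gamma$ decreases. This holds for the softmax weights of every fixed set of keys.

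(P3) If $j\to\infty$ and $j'/j\to1$, then $\bar P_j^\gamma-\bar P_{j'}^\gamma\to0$ uniformly in $\gamma$ and $L$.

For (P3), note that $\bar P^\gamma$ is nonincreasing in the angle, so it is a mixture of uniform densities on caps. It suffices to treat a cap of radius $r$, along a subsequence on which $jr$ converges in $[0,\infty]$. If the limit is finite, both coefficients have the same limit by Lemma E.1(ii). Otherwise both tend to zero, by Lemma E.1(iii) for $d\ge2$ and by the formula $\sin(jr)/(jr)$ for $d=1$.

**Reduction.** Suppose that $S_L^{h,\omega}/B_L\to1$, and write $\mathcal N(\epsilon)=\mathcal B(\epsilon)/\epsilon$. Lemma 3.2 gives kernels $F^\epsilon=\sum_ic_i\bar P^{\gamma_i}$, with $|c_i|\le\omega$ and $L=\lfloor\sigma^2/\epsilon\rfloor$, such that for small $\epsilon$,

$$
\sum_jN_j(F_j^\epsilon-W_j^\epsilon)^2=o(\mathcal N),\qquad \sum_jN_j(F_j^\epsilon)^2\le2\mathcal N . \tag{D.1}
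$$

Suppose first that only finitely many $\lambda_j$ are positive. Then $\mathcal N$ is bounded, and $F^\epsilon$ converges in $L^2$ to $\sum_{\lambda_j>0}N_jG_j$. This is a nonconstant polynomial in $t=\cos\theta$.

Pass to a subsequence on which each $c_i$ converges and each $\gamma_i$ converges in $[0,\infty]$. By (P1) and (P2), each head converges weakly to a point mass or to a density proportional to $e^{at}$ with $a\ge0$. The point masses must cancel. But a nonconstant polynomial is not a finite linear combination of exponentials. This contradiction shows that $\mathcal N\to\infty$.

Now

$$
\frac{d\log\mathcal B}{d\log\epsilon}=\frac{\sum_jN_j(W_j^\epsilon)^2}{\mathcal N}.
$$

Since $B_L\sim\mathcal B(\epsilon_L)$, it suffices to prove that this ratio tends to zero. Suppose instead that it is at least $4c>0$ along a sequence $\epsilon\to0$.

**Choice of Scale.** The degrees with $W_j^\epsilon\ge2c$ have total multiplicity at least $2c\mathcal N$. By (D.1), all but $o(\mathcal N)$ of this multiplicity has $F_j^\epsilon\ge c$. Let $J$ be the largest degree with $F_J^\epsilon\ge c$. Then $J^d\ge c'\mathcal N$.

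By (P3) and the bound on the coefficients, $F_j^\epsilon\ge c/2$ on $[J,(1+\eta)J]$ for a fixed $\eta>0$. The second part of (D.1) now gives

$$
J^d\asymp\mathcal N=o(L).
$$

**Scaling Limit.** Consider the heads of $F^{m\epsilon}$ for $m=1,2,3$. Pass to a subsequence on which every coefficient converges and every $\gamma_iJ^2/2$ converges to some $\tau_i\in[0,\infty]$. We claim that

$$
\bar P^{\gamma_i}_{\lfloor Ju\rfloor}\to e^{-\tau_iu^2}\qquad(u>0).
$$

If $\tau_i>0$, then $\|P^{\gamma_i}\|_\infty=O(J^d)=o(L)$, and the claim follows from (P1) and (E.1). If $\tau_i=0$, set $\gamma'=\max\{\gamma_i,(JL^{1/d})^{-1}\}$. Then $\gamma'J^2\to0$ and $\|P^{\gamma'}\|_\infty=o(L)$. By (P1) and (P2), the mass of $\bar P^{\gamma_i}$ concentrates at angles $o(1/J)$. Lemma E.1(ii) then gives the claim.

Thus $F^{m\epsilon}_{\lfloor Ju\rfloor}\to E_m(u)$, where each $E_m$ extends to an entire function. Since $\mathcal N(m\epsilon)\le\mathcal N(\epsilon)\asymp J^d$, (D.1) shows that $W^{m\epsilon}_{\lfloor Ju\rfloor}\to E_m(u)$ almost everywhere along a further subsequence.

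The Wiener filters satisfy $W_j^{m\epsilon}\bigl(m-(m-1)W_j^\epsilon\bigr)=W_j^\epsilon$. Passing to the limit and continuing analytically gives

$$
E_m\bigl(m-(m-1)E_1\bigr)=E_1\quad\text{on }\mathbb C,\qquad m=2,3.
$$

Hence $E_1$ omits the values $2$ and $3/2$, and Picard's theorem shows that it is constant. However, $E_1(1)\ge c$, while (D.1) and Fatou's lemma give $\int_0^\infty E_1(u)^2u^{d-1}du<\infty$. This is a contradiction. ∎

### D.2 Proof of Proposition 6.2

**Part (i).** Here $\lambda(x)\sim C_0/(x\log^2x)$. Integrating over $x\ge L$ gives $B_L\ge\mathcal B(\epsilon_L)\ge(1-o(1))C_0/\log L$.

Choose $\gamma$ with $y=\|P^\gamma\|_2^2=L^{1-\eta}$. By Lemma E.2, the region $x\le y^{1-\eta}$ contributes $O(y^{-4\eta/d})$ to the squared bias. The remaining region contributes at most $(1+o(1))C_0/((1-\eta)^2\log L)$. The variance is $O(L^{-\eta})$. Apply Lemma 3.4 and let $\eta\to0$.

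**Part (ii).** Let $J=\epsilon_L^{-1/(d+2\beta)}$. Fix $E(t)=\sum_ic_ie^{-\tau_it}$ with $\tau_i>0$ and $\sum_ic_i=1$. Use the temperatures $\gamma_i=2\tau_i/J^2$, and let $F=\sum_ic_iP^{\gamma_i}$.

In the variable $t=(j/J)^2$, the filter $F$ converges to $E(t)$, and the Wiener filter converges to $w(t)=(1+t^{\beta+d/2})^{-1}$. Apply dominated convergence to (3.1), using Lemma E.2(i) and $\beta<2$. This gives

$$
\frac{Q_{\epsilon_L}(F)}{\mathcal B(\epsilon_L)}-1\to C\int_0^\infty(E-w)^2\,d\nu,\qquad d\nu=(t^{-\beta-1}+t^{d/2-1})\,dt,
$$

where $C$ does not depend on $E$. Each head has $Q_{\epsilon_L}(P^{\gamma_i})\asymp B_L$, so Lemma 3.4 transfers this bound to the risk.

The function $w-e^{-t}$ lies in $L^2(\nu)$. The functions $e^{-\tau t}-e^{-t}$, $\tau>0$, span a dense subspace of $L^2(\nu)$. Indeed, if $\psi$ is orthogonal to all of them, differentiation in $\tau$ shows that the Laplace transform of $t\psi\,d\nu$ vanishes, so $\psi=0$. The integral above can therefore be made arbitrarily small. ∎

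## E Auxiliary Lemmas

**Lemma E.1 (Spherical Harmonics).** The following facts are classical. For (ii) and (iii), see Szegő (1975, Theorems 8.1.1 and 7.32.2).

(i) $N_j\sim2j^{d-1}/(d-1)!$, $|G_j|\le1$, and $G_j(\pi-\theta)=(-1)^jG_j(\theta)$.

(ii) $G_j(t/j)\to\mathbb E\cos tU$ locally uniformly in $t$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^d$.

(iii) For $d\ge2$ and $j\ge1$, $|G_j(\theta)|\le C_d(j\bar\theta)^{-(d-1)/2}$.

**Lemma E.2 (Exponential Kernel).** Let $y=\|P^\gamma\|_2^2$.

(i) For $j\ge1$, $\exp(-C\gamma j^2)\le P_j^\gamma\le\exp(-c\min\{\gamma j^2,j\})$.

(ii) $\|P^\gamma\|_\infty\asymp y\asymp\max\{1,\gamma^{-d/2}\}$, and $y\sim\Gamma(d/2)\gamma^{-d/2}/(d-1)!$ as $\gamma\to0$.

(iii) For every $\eta>0$, there are $x_0,\gamma_0>0$ such that $(1-P^\gamma_{j(x)})^2/\Phi(x/y)\in[1-\eta,1+\eta]$ for all $x\ge x_0$ and $\gamma\le\gamma_0$.

*Proof.* The Funk–Hecke formula gives $P_j^\gamma=I_{j+(d-1)/2}(1/\gamma)/I_{(d-1)/2}(1/\gamma)$, where $I$ is the modified Bessel function. For $\nu\ge0$ and $t>0$, the bounds of Amos (1974) can be written as

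$$
\operatorname{arsinh}\frac{\nu+1/2}{t}\le-\log\frac{I_{\nu+1}(t)}{I_\nu(t)}\le\operatorname{arsinh}\frac{\nu+1}{t}.
$$

Therefore

$$
-\log P_j^\gamma=\sum_{i=0}^{j-1}\operatorname{arsinh}\bigl(\gamma(i+a_i)\bigr),\qquad a_i\in\Bigl[\frac d2,\frac{d+1}2\Bigr]. \tag{E.1}
$$

This proves (i).

Laplace's method gives $\|P^\gamma\|_\infty\sim|\mathbb S^d|(2\pi\gamma)^{-d/2}$ and $y\sim|\mathbb S^d|(4\pi\gamma)^{-d/2}$, where $|\mathbb S^d|$ is the surface area. The duplication formula for $\Gamma$ gives (ii).

For (iii), consider any sequence with $x\to\infty$ and $\gamma\to0$, and write $j=j(x)$. Since $x\sim2j^d/d!$, part (ii) gives $(\Gamma(1+d/2)x/y)^{2/d}\sim\gamma j^2$. Pass to a subsequence on which $\gamma j^2$ tends to infinity or is bounded.

In the first case, both $(1-P_j^\gamma)^2$ and $\Phi(x/y)$ tend to one, by (i). In the second case, $\gamma j\to0$, and (E.1) gives $-\log P_j^\gamma\sim\gamma j^2/2$. Since $(1-e^{-at})/(1-e^{-t})$ lies between $1$ and $a$ for all $a,t>0$, the ratio in (iii) again tends to one. ∎
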